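\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Learnability of\\ Unions of Intersecting Affine Modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite unions of affine modules $a+b\mathbb{Z}$ that have an element in common. Gonz\'alez, Hermo and Lin proved that these sets can be learned in polynomial time from equivalence and subset queries, and that membership queries can take the place of subset queries if a common element is given. We derive both results from one divisibility lemma and one pigeonhole argument. We keep their bound of $k\log(2|x_\ell|)+2k$ counterexamples, for a target whose smallest representation has $k$ modules and a run whose largest counterexample is $x_\ell$. As a supplement, we answer one of their questions: equivalence and membership queries suffice even if no common element is given.
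\end{abstract}

\section*{Introduction}

In Angluin's model of exact learning~\cite{angluin}, a learner has to identify an unknown set by putting queries to a teacher. For sets of integers, the difficulty of this task depends on how numbers are written. Helmbold et al.~\cite{hsw} gave an algorithm for a single integer lattice that is efficient in binary. For finite unions of modules in binary, Abe~\cite{abe} showed that learning from random examples is as hard as learning DNF formulas.

Gonz\'alez et al.~\cite{ghl} recently obtained a polynomial-time query algorithm for unions of one-dimensional affine modules with a common element. Their proof, the only one we know of, puts unions into a normal form, determines their maximal modules, and follows the maximal covering of each module of the hypothesis until that module becomes maximal. Membership queries are handled by a second algorithm, which is compared with the first in an inductive simulation.

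Two other lines of work are relevant. The algorithm of~\cite{ghl} merges each counterexample into a part of the hypothesis if it can, and starts a new part otherwise. Angluin et al.~\cite{afp} used this scheme for Horn formulas. Arimura et al.~\cite{ais} used it for unions of tree patterns, where they also simulated subset queries by membership queries. From these works we take the idea that no two parts of the hypothesis belong to the same part of the target. Second, a union of intersecting modules is a translate of what number theorists call a set of multiples. Dymek et al.~\cite{dkkl} determined the arithmetic progressions contained in a large class of such sets, by way of Dirichlet's theorem. The main implication of Lemma~\ref{lem:key} below is the finite case of their result, and it is also implicit in~\cite[Section~1]{ghl}. We prove it directly, with a folklore construction of coprime integers.

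We show that these two ideas are all that the theorem of~\cite{ghl} requires. If $U$ is a union of modules that contain $q$, then
\[
a+b\mathbb{Z}\subseteq U
\iff a+b\mathbb{Z}\text{ lies in one of these modules}
\iff q+\gcd(a-q,b)\in U.
\]
The first equivalence bounds the size of the hypothesis by the pigeonhole principle. The second turns each subset query into one membership query. Normal forms, maximal modules, maximal coverings and the second algorithm are no longer needed, and the proof relies on no cited result. Afterwards we use a theorem of Iwaniec~\cite{iwaniec} to remove the assumption that $q$ is known, which was left open in~\cite{ghl}.

\medskip

\textbf{Paper organization.} Section~\ref{sec:prelim} fixes the model and proves the two equivalences. Section~\ref{sec:algorithm} recalls the algorithm and counts its counterexamples. Section~\ref{sec:efficiency} deduces the results of~\cite{ghl} and then treats the case of an unknown common element.

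\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$, and $0\in\mathbb{N}$. Every integer divides $0$, and $\gcd(0,x)=|x|$.

\subsection{Affine modules}

A \emph{module} is a set $\rho(a,b)=a+b\mathbb{Z}$ with $a\in\mathbb{Z}$ and \emph{period} $b\in\mathbb{N}$; thus $\rho(a,0)=\{a\}$. Sets $a+\sum_jb_j\mathbb{Z}$ are included, since several periods can be replaced by their greatest common divisor. For $\rho=\rho(a,b)$ and $x\in\mathbb{Z}$, let
\[
\rho\vee x:=\rho(a,\gcd(b,x-a)).
\]
This is the smallest module containing $\rho$ and $x$. Indeed, a module containing $a$ has the form $\rho(a,d)$, and it contains $\rho$ and $x$ exactly when $d$ divides $b$ and $x-a$.

\subsection{Learning framework}

The class $\mathcal{C}_U^*$ consists of the sets $U=\rho(q,d_1)\cup\dots\cup\rho(q,d_r)$, and any $q$ occurring in such a representation is a \emph{common element} of $U$. A learner for the target $U$ may have access to the following queries.
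\begin{itemize}
\item \emph{Equivalence:} $e(H)$ returns $\top$ if $H=U$, and otherwise a \emph{counterexample} from the symmetric difference of $H$ and $U$.
\item \emph{Subset:} $s(\rho)$ tells whether the module $\rho$ is contained in $U$.
\item \emph{Membership:} $m(x)$ tells whether $x\in U$.
\end{itemize}
As in the algorithm of~\cite{ghl}, a hypothesis $H$ is a finite union of modules, which need not intersect. The query $e(\varnothing)$ recognizes the empty target, so we assume $U\neq\varnothing$.

We write $|x_\ell|$ for the largest absolute value of a counterexample, reading it as $1$ if it is $0$. The \emph{size} of a representation as a union of modules is its length in binary, which is at least its number of modules. A \emph{smallest representation} has least size among all representations, intersecting or not. A class is \emph{efficiently exactly learnable} if some learner identifies each of its members in time polynomial in this least size and in $\log(2|x_\ell|)$. If a common element is given as input, its length is counted too.

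\subsection{Union of intersecting affine modules}

A module can be covered by intersecting modules only if one of them contains it, and a single point decides whether this happens.

\begin{lemma}\label{lem:key}
Let $U=\sigma_1\cup\dots\cup\sigma_r$ with $\sigma_i=\rho(q,d_i)$. For a module $\rho(a,b)$ and $g=\gcd(a-q,b)$, the following are equivalent:
\[
\textup{(i) }\rho(a,b)\subseteq U;\qquad
\textup{(ii) }\rho(a,b)\subseteq\sigma_i\text{ for some }i;\qquad
\textup{(iii) }q+g\in U.
\]
\end{lemma}
\begin{proof}
Both (ii) and (iii) say that some $d_i$ divides $g$, and (ii) implies (i). So we assume (i) and look for a $d_i$ dividing $g$. If $g=0$, any $d_i$ will do. Otherwise write $a-q=gu$ and $b=gv$ with $u,v$ coprime. Let $D=\max(2,d_1,\dots,d_r)$, and let $t$ be the product of the primes $p\leq D$ that do not divide $u$. Each prime $p\leq D$ divides exactly one of $u$ and $tv$, so none divides $u+tv$. By (i), the point $a+tb=q+g(u+tv)$ lies in $U$, so some $d_i$ divides the non-zero integer $g(u+tv)$. Then $1\leq d_i\leq D$, so $d_i$ is coprime to $u+tv$ and divides $g$.
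\end{proof}

\section{Learning algorithm}\label{sec:algorithm}

\subsection{Algorithm description}

Algorithm~\ref{alg:learn} keeps a list $L$ of modules, whose union is the hypothesis. Each counterexample either \emph{refines} an entry of $L$ or \emph{creates} a new one. This is the algorithm of~\cite{ghl}, except that we refine one suitable entry instead of all of them. The analysis applies to both versions.

\begin{algorithm}[ht]
\caption{Learning $U$ from equivalence and subset queries.}\label{alg:learn}
$L\gets$ the empty list\;
\While{$e(\bigcup L)$ returns a counterexample $x$}{
  \eIf{$s(\rho\vee x)$ holds for some entry $\rho$ of $L$}
  {replace one such $\rho$ by $\rho\vee x$\;}
  {append $\rho(x,0)$ to $L$\;}
}
\Return{$L$}\;
\end{algorithm}

\subsection{Algorithm correctness}

We bound first the number of entries and then the number of counterexamples that each entry uses. The second step is the halving argument for a single module~\cite{hsw,ghl}.

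\begin{proposition}\label{pro:count}
Let $\sigma_1,\dots,\sigma_r\subseteq U$ be modules such that every module contained in $U$ is contained in one of them. Then $L$ never has more than $r$ entries, and Algorithm~\ref{alg:learn} returns a representation of $U$ after at most $r\log(2|x_\ell|)+2r$ counterexamples.
\end{proposition}
\begin{proof}
While all entries are contained in $U$, the next counterexample lies in $U$ and in no entry, and either update keeps all entries inside $U$. So this holds throughout, and every entry lies in some $\sigma_i$.

No $\sigma_i$ ever contains two entries. Otherwise, let $x$ be the counterexample that created the later one, and let $\rho$ be the earlier one as it was when $x$ arrived. Entries only grow, so $\sigma_i$ contains both $\rho$ and $x$. Hence $\rho\vee x\subseteq\sigma_i\subseteq U$, and $x$ would not have created an entry. Thus there are at most $r$ entries.

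An entry uses one counterexample $a$ when it is created. A second counterexample $x$ gives it the period $|x-a|$, where $1\leq|x-a|\leq2|x_\ell|$. Every further counterexample that refines the entry lies outside it, and so replaces its period by a proper divisor. This can happen at most $\log|x-a|$ times. Therefore the loop stops, after at most $r(2+\log(2|x_\ell|))$ counterexamples, and it stops only when $\bigcup L=U$.
\end{proof}

\section{Efficiency for unions of intersecting affine modules}\label{sec:efficiency}

Lemma~\ref{lem:key} supplies the assumption of Proposition~\ref{pro:count}, and the main theorem follows.

\begin{theorem}[{\cite[Theorem~3.1]{ghl}}]\label{the:subset}
Equivalence and subset queries suffice to learn $\mathcal{C}_U^*$ exactly and efficiently. If a smallest representation of the target has $k$ modules, then Algorithm~\ref{alg:learn} receives at most $k\log(2|x_\ell|)+2k$ counterexamples.
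\end{theorem}
\begin{proof}
Write $U=\sigma_1\cup\dots\cup\sigma_r$ with intersecting modules $\sigma_i$ and with $r$ as small as possible. By Lemma~\ref{lem:key}, every module contained in $U$ lies in some $\sigma_i$. This applies in particular to the $k$ modules of a smallest representation, so at most $k$ of the $\sigma_i$ already cover $U$, and $r\leq k$ by minimality. Proposition~\ref{pro:count} now gives correctness and the bound. Each counterexample costs at most $k$ greatest common divisors and $k$ subset queries, on integers of absolute value at most $2|x_\ell|$, so the running time is polynomial.
\end{proof}

\subsection{Learning with a known common element}

The same algorithm works with membership queries.

\begin{theorem}[{\cite[Theorem~3.5]{ghl}}]\label{the:known}
If the learner is given a common element $q$, then Theorem~\ref{the:subset} holds with membership queries in place of subset queries.
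\end{theorem}
\begin{proof}
Replace each query $s(\rho(a,b))$ by $m(q+\gcd(a-q,b))$. By Lemma~\ref{lem:key} the answers are the same, so the run is unchanged.
\end{proof}

This completes the proof of the main results of~\cite{ghl}.

\subsection{Learning with an unknown common element}

Without $q$ we cannot compute the point that decides a subset query, but we can test several consecutive points of the module instead. For this supplement only, we use Iwaniec's bound on Jacobsthal's function~\cite{iwaniec}: \emph{there is an absolute constant $c\geq1$ such that, for every $k\geq1$ and every set of at most $k$ primes, any $J(k):=\lceil ck^2\log^2(2k)\rceil$ consecutive integers include one that is divisible by none of these primes.}

\begin{lemma}\label{lem:test}
Let $U$ be as in Lemma~\ref{lem:key} with $r\leq k$, and let $T\geq J(k)$. Then $\rho(a,b)\subseteq U$ if and only if $a+tb\in U$ for $t=1,\dots,T$.
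\end{lemma}
\begin{proof}
One direction is clear. Suppose that $\rho(a,b)\not\subseteq U$. Then no $d_i$ divides $g=\gcd(a-q,b)$. In particular $g\neq0$, and we again write $a-q=gu$ and $b=gv$ with $u,v$ coprime. For each $i$, choose a prime $p_i$ dividing $d_i/\gcd(d_i,g)\neq1$. If $a+tb\in\sigma_i$, then $d_i\mid g(u+tv)$, and so $p_i\mid u+tv$.

Since $u,v$ are coprime, for each prime $p$ the solutions $t$ of $p\mid u+tv$ lie in a single class modulo $p$. The Chinese remainder theorem, applied to the distinct primes among the $p_i$, gives an integer $t_0$ such that, for all $i$, $a+tb\in\sigma_i$ implies $p_i\mid t-t_0$. By Iwaniec's bound there is a $t\in\{1,\dots,T\}$ for which no $p_i$ divides $t-t_0$. For this $t$ we have $a+tb\notin U$.
\end{proof}

The learner does not know $k$, so it finds a suitable $T$ by doubling.

\begin{theorem}\label{the:unknown}
Equivalence and membership queries suffice to learn $\mathcal{C}_U^*$ exactly and efficiently, even if no common element is given.
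\end{theorem}
\begin{proof}
For $T=1,2,4,\dots$, run Algorithm~\ref{alg:learn} from the start, treating $s(\rho(a,b))$ as true exactly when $m(a+tb)$ is true for $t=1,\dots,T$. Abandon the run if a counterexample lies in $\bigcup L$ or if $L$ gets more than $T$ entries. Stop as soon as an equivalence query returns $\top$; the output is then correct.

Every counterexample used to update $L$ lies outside $\bigcup L$. Hence the last paragraph of the proof of Proposition~\ref{pro:count} applies to each entry, and a run receives at most $T(2+\log(2|x_\ell|))+1$ counterexamples. Each costs at most $T^2$ membership queries, on integers of absolute value at most $(2T+1)|x_\ell|$. So a run takes time polynomial in $T$ and $\log(2|x_\ell|)$.

Let $k$ be as in Theorem~\ref{the:subset}, whose proof shows that $U$ is a union of at most $k$ intersecting modules. Once $T\geq J(k)$, all subset queries are answered correctly by Lemma~\ref{lem:test}. The list then stays inside $U$ and has at most $k\leq T$ entries, so the run is not abandoned. Thus only values $T<2J(k)$ occur, and the total time is polynomial.
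\end{proof}

\section*{Conclusions}

Unions of intersecting modules are learnable because a module inside such a union lies inside one of its members. This fact limits the length of the hypothesis, relates intersecting representations to smallest ones, and reduces subset queries to membership queries.

Proposition~\ref{pro:count} itself does not need a common element. Applied to the maximal modules of an arbitrary finite union, it gives the bound of~\cite[Theorem~2.10]{ghl}. Lemma~\ref{lem:key} does need one, as $\mathbb{Z}=\rho(0,2)\cup\rho(1,2)$ shows. Our argument therefore leaves open the question from~\cite{ghl} of whether arbitrary finite unions of modules can be learned efficiently.

\end{document}
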